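# Exact Error Asymptotics for Functional-Input Gaussian Processes with Applications to Experimental Design

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Gaussian process (GP) whose covariance is a Matérn function of the $L_2$ distance is a natural surrogate for a simulator with functional inputs. For a GP of smoothness $\nu$ and inputs in a ball of $H^{\nu_1+d/2}(\Omega)$, Sung, Wang, Cakoni, Harris and Hung bounded the mean squared prediction error after $n$ well-chosen runs by a multiple of $(\log n)^{-(\nu_1+d/2)\min(\nu,1)/d}\log\log n$. We show that the smallest attainable error is asymptotic to $C_*(\log n)^{-2\nu(\nu_1+d)/d}$ for all $\nu$, $\nu_1$ and $d$, with an explicit constant $C_*$. The maximum-variance design attains this constant, and no sequential design improves on it. The result follows from a general formula that also covers inputs generated by a squared exponential kernel. As applications, we show that designs with nearly minimal fill distance can miss the optimal rate, and that Gaussian observation noise changes neither the rate nor the constant.

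## 1. Introduction

Many expensive simulators take a whole function as their input, such as the refractive index of a scatterer or the conductivity of a body. A Gaussian process (GP) surrogate for such a simulator can be built by letting the correlation of two outputs depend on a distance between the two input functions (Morris, 2012; Muehlenstaedt et al., 2017). Since every run is costly, one would like to know how accurate the surrogate can be after $n$ runs, and which runs achieve that accuracy.

The starting point of this paper is Theorem 2 of Sung et al. (2022). There the covariance is a Matérn function, with smoothness $\nu$, of the $L_2$ distance. The inputs range over the unit ball of the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu_1$ on $\Omega\subset\mathbb R^d$. For large $n$, that theorem provides $n$ inputs for which the mean squared prediction error (MSPE) is uniformly at most
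$$
C(\log n)^{-(\nu_1+d/2)\tau/d}\log\log n,\qquad \tau=\min(\nu,1). \tag{1.1}
$$
Its authors remark that the rate might be sharpened. In particular, (1.1) stops improving at $\nu=1$, and it is not accompanied by a lower bound.

We are not aware of a later improvement for this model, but two lines of work are related. Very slow minimax rates are known for regression on infinite-dimensional inputs (Mas, 2012; Meister, 2016; Adcock et al., 2025; Liu, 2026). These results concern smoothness classes such as Lipschitz or Hölder balls, and they do not determine the error under a GP model. In kernel approximation, the error of the maximum-variance design is controlled by Kolmogorov widths (DeVore et al., 2013; Santin and Haasdonk, 2017). Neumayer et al. (2026) show that even logarithmic decay of the widths carries over, up to a constant factor. To apply such results one needs the widths. The general estimate by covering numbers (Takhanov, 2026, Theorem 1) turns out to have the wrong order here for every $\nu$.

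We determine the optimal MSPE up to a factor $1+o(1)$. In the setting of (1.1), it is asymptotic to
$$
C_*(\log n)^{-2\nu(\nu_1+d)/d}.
$$
The exponent is always more than twice the one in (1.1), and it grows linearly in $\nu$.

The proof writes the covariance as a mixture of Gaussian kernels and locates a sharp threshold in their scale parameter. Several tools are borrowed. The Hermite expansion of the Gaussian kernel is classical (Zhu et al., 1998), as is the eigenvalue lower bound for widths (Ismagilov, 1968). The determinant inequality for greedy designs is due to DeVore et al. (2013). Maximizing a sum of geometric entropies, and counting the dimensions that carry most of the mass, are ideas from the theory of bosonic channels (Giovannetti et al., 2004; Wilde and Winter, 2014). The new steps are a width bound that holds uniformly on the input ellipsoid and is sharp at the threshold, and a way to combine all scales without losing the constant.

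Section 2 describes the model and the assumptions. Section 3 states the general formula and evaluates it for two classes of inputs. Section 4 gives applications to design, and Section 5 concludes. All proofs are in the Supplementary Materials, which follow the references.

## 2. Functional-Input Gaussian Process

Let $\Omega\subset\mathbb R^d$ be compact and convex with volume $|\Omega|>0$, and write $\|\cdot\|$ for the norm of $L_2(\Omega)$. Let $\Phi$ be a continuous positive definite kernel on $\Omega$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. The input space is the unit ball of its RKHS,
$$
V=\{g:\|g\|_{\mathcal N_\Phi(\Omega)}\le1\}=\Big\{\sum_{j=1}^\infty\xi_j\phi_j:\ \sum_{j=1}^\infty\xi_j^2/\lambda_j\le1\Big\},
$$
which is compact in $L_2(\Omega)$.

Let $f$ be a centered GP indexed by $L_2(\Omega)$, with covariance $K$. The main example is the nonlinear kernel of Sung et al. (2022),
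$$
K(g,g')=\psi(\gamma\|g-g'\|),\qquad \psi(r)=\frac{\sigma^2}{\Gamma(\nu)2^{\nu-1}}(2\sqrt\nu\,r)^\nu B_\nu(2\sqrt\nu\,r), \tag{2.1}
$$
where $B_\nu$ is the modified Bessel function of the second kind.

Given the outputs $\mathbf y_n=(f(g_1),\dots,f(g_n))^T$ at distinct inputs, $f(g)$ is normal with mean and variance
$$
\hat f(g)=\mathbf k_n(g)^T\mathbf K_n^{-1}\mathbf y_n,\qquad \mathbb V[f(g)\mid\mathbf y_n]=K(g,g)-\mathbf k_n(g)^T\mathbf K_n^{-1}\mathbf k_n(g). \tag{2.2}
$$
Here $\mathbf K_n=(K(g_i,g_j))_{i,j}$ and $\mathbf k_n(g)=(K(g,g_i))_i$. The quantity of interest is the optimal MSPE,
$$
e_n=\inf_{g_1,\dots,g_n\in V}\ \sup_{g\in V}\ \mathbb E\big(f(g)-\hat f(g)\big)^2.
$$

A *sequential design* chooses each input as a measurable, possibly randomized, function of the earlier inputs and outputs. As usual, each new output, and finally $f(g)$, has the conditional law (2.2) computed at the inputs realized so far. The *maximum-variance design*, also called $P$-greedy, does not use the outputs. It takes
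$$
g_{i+1}\in\arg\max_{g\in V}\mathbb V[f(g)\mid\mathbf y_i],\qquad i=0,1,\dots. \tag{2.3}
$$

We write $x_n\sim y_n$ when $x_n/y_n\to1$. Put $G_t(g,g')=\exp(-t\|g-g'\|^2/2)$ and $M(x)=\#\{j:\lambda_j\ge1/x\}$. Two assumptions are used.

**(A1)** $K=\int_{[0,\infty)}G_t\,\mu(dt)$ for a measure $\mu$ of finite mass $\sigma^2$. Its tail $\bar\mu(t)=\mu((t,\infty))$ satisfies $\bar\mu(t)\sim bt^{-\nu}$ as $t\to\infty$, for some $b,\nu>0$.

**(A2)** For some $\kappa>0$, $M(2x)\le2^\kappa M(x)$ for all $x\ge1/\lambda_1$.

The standard integral formula for $B_\nu$ gives $\psi(r)=\sigma^2\mathbb E\exp(-\nu r^2/S)$ with $S\sim\mathrm{Gamma}(\nu,1)$. Thus (2.1) satisfies (A1), where $\mu$ is $\sigma^2$ times the law of $2\nu\gamma^2/S$ and
$$
b=\frac{\sigma^2(2\nu\gamma^2)^\nu}{\Gamma(\nu+1)}. \tag{2.4}
$$
Assumption (A2) is verified for Matérn and squared exponential $\Phi$ in Sections S3 and S4.

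## 3. Exact Asymptotics of the Prediction Error

Section 3.1 expresses $e_n$ through one function of the eigenvalues $\lambda_j$. Sections 3.2 and 3.3 evaluate that function.

### 3.1 A general formula

For $\theta>0$, the geometric distribution with weights $(1-e^{-\theta})e^{-k\theta}$, $k\ge0$, has variance and entropy
$$
v(\theta)=\frac1{4\sinh^2(\theta/2)},\qquad h(\theta)=\frac{\theta}{e^\theta-1}-\log(1-e^{-\theta}).
$$
For $t>0$, define
$$
H(t)=\sup\Big\{\sum_{j=1}^\infty h(\theta_j):\ \theta_j>0,\ \sum_{j=1}^\infty\frac{v(\theta_j)}{\lambda_j}\le t\Big\}. \tag{3.1}
$$
The following proposition solves this optimization problem.

**Proposition 1.** *For every $t>0$ there is a unique $\beta=\beta(t)>0$ such that the solutions $\theta_j$ of*
$$
\theta_j\tanh(\theta_j/2)=\beta/\lambda_j \tag{3.2}
$$
*satisfy $\sum_jv(\theta_j)/\lambda_j=t$. They attain the supremum in (3.1). The function $H$ is a concave increasing bijection of $(0,\infty)$ with $H'=\beta$. Moreover,*
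$$
m(t):=tH'(t)=\sum_{j=1}^\infty\frac{\theta_j}{2\sinh\theta_j}
$$
*is increasing and tends to infinity as $t\to\infty$.*

**Theorem 1.** *Assume (A1) and (A2), and define $T_n$ by $H(T_n)=\log n$.*

*(1) For every sequential design of $n$ inputs in $L_2(\Omega)$ and every predictor $\tilde f$ based on the resulting data,*
$$
\sup_{g\in V}\mathbb E\big(f(g)-\tilde f(g)\big)^2\ge(1-o(1))\,bT_n^{-\nu}.
$$
*The $o(1)$ term does not depend on the design or the predictor.*

*(2) Every maximum-variance design satisfies*
$$
\sup_{g\in V}\mathbb E\big(f(g)-\hat f(g)\big)^2\le(1+o(1))\,bT_n^{-\nu}.
$$

*In particular, $e_n\sim bT_n^{-\nu}$.*

To interpret the formula, think of $f$ as a superposition of independent components with covariances $G_t$. The component at scale $t$ has roughly $e^{H(t)}$ degrees of freedom on $V$. After $n$ runs, the components below the threshold $T_n$ are essentially known, and those above it are essentially unknown. What remains is the variance $\bar\mu(T_n)$ of the latter.

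### 3.2 Inputs generated by a Matérn kernel

We now return to the setting of (1.1). Put $p=1+2\nu_1/d$ and
$$
a=\Big(\frac{\nu_1}{\pi}\Big)^{\nu_1}\frac{\Gamma(\nu_1+d/2)}{\Gamma(\nu_1)}\Big(\frac{|\Omega|}{\Gamma(1+d/2)}\Big)^{p},\qquad
I_p=\int_0^\infty\frac{\theta\,\{\theta\tanh(\theta/2)\}^{1/p}}{4\sinh^2(\theta/2)}\,d\theta .
$$

**Theorem 2.** *Let $K$ be given by (2.1). Let $\Phi(\mathbf x,\mathbf x')$ be the Matérn function in (2.1), with smoothness $\nu_1$ and variance one, evaluated at $\|\mathbf x-\mathbf x'\|_2$. Then for all $\nu,\nu_1>0$ and $d\ge1$,*
$$
e_n\sim C_*(\log n)^{-2\nu(\nu_1+d)/d},\qquad C_*=\frac{\sigma^2}{\Gamma(\nu+1)}\big\{2\nu\gamma^2(p+1)\,a\,I_p^{\,p}\big\}^{\nu}. \tag{3.3}
$$
*The maximum-variance design attains (3.3), and no sequential design and predictor attain a smaller constant.*

In terms of $p$, the exponent in (1.1) is $p\tau/2$, and the exponent in (3.3) is $(p+1)\nu$. Part of this gap is easy to close. For $\nu\ne1$, nearest-neighbor prediction from an optimal $L_2$ covering of $V$ already gives the exponent $p\tau$. Section 4.1 shows that a small fill distance cannot guarantee more than that. Table 1 compares the three exponents.

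| $(d,\nu_1,\nu)$ | Bound (1.1) | Covering bound | Theorem 2 (exact) |
|---|---|---|---|
| $(1,\ 1/2,\ 1/2)$ | $0.5$ | $1$ | $1.5$ |
| $(2,\ 3/2,\ 3/2)$ | $1.25$ | $2.5$ | $5.25$ |
| $(2,\ 5/2,\ 5/2)$ | $1.75$ | $3.5$ | $11.25$ |

**Table 1:** *Exponents of $1/\log n$ in the MSPE.*

### 3.3 Inputs generated by a squared exponential kernel

For squared exponential $\Phi$, the discussion after Theorem 2 of Sung et al. (2022) yields decay faster than any power of $1/\log n$. Theorem 1 identifies the decay.

**Corollary 1.** *Assume (A1), and let $\Phi(\mathbf x,\mathbf x')=\exp(-c\|\mathbf x-\mathbf x'\|_2^2)$ with $c>0$. Then $e_n\sim bT_n^{-\nu}$, and*
$$
\log e_n\sim-\nu\Big\{\frac{2\,(d+1)!}{(d+1)^d}\,(\log n)(\log\log n)^d\Big\}^{1/(d+1)}.
$$

## 4. Applications to Experimental Design

Throughout this section, $K$ and $\Phi$ are as in Theorem 2.

### 4.1 Space-filling designs

The bound (1.1) was obtained from a design with small fill distance $\sup_{g\in V}\min_i\|g-g_i\|$. Let $\Delta_n$ be the smallest fill distance of an $n$-point design in $V$, and put $V_J=V\cap\mathrm{span}(\phi_1,\dots,\phi_J)$.

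**Proposition 2.** *(1) There is $c>0$ such that, for every $J\ge1$, every design contained in $V_J$ has maximal MSPE at least $cJ^{-p\tau}$ on $V$.*

*(2) For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For each $n\ge2$, some $n$-point design in $V$ has fill distance at most $(1+\epsilon)\Delta_n$ and maximal MSPE at least $c_\epsilon(\log n)^{-p\tau}$.*

Since $p\tau<(p+1)\nu$, a nearly perfect space-filling design can miss the optimal rate, whatever the value of $\nu$. The proof shows that $O(\log n)$ basis functions suffice to fill $V$. By part (1), a rate-optimal design in $V_J$ needs $J$ to be at least of the larger order $(\log n)^{(p+1)\nu/(p\tau)}$.

### 4.2 Noisy outputs

Suppose that each output is observed with an independent $\mathcal N(0,\varsigma^2)$ error, where $\varsigma>0$ is fixed. Then $\mathbf K_n$ is replaced by $\mathbf K_n+\varsigma^2\mathbf I$ in (2.2), rule (2.3) uses the resulting variance, and inputs may be repeated.

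**Corollary 2.** *With noisy outputs, all conclusions of Theorem 2 hold with the same constant $C_*$.*

## 5. Concluding Remarks

The optimal MSPE of a functional-input GP is asymptotically the mass that the mixing measure of its covariance places above the threshold $H^{-1}(\log n)$. For Matérn kernels, this replaces the upper bound (1.1) by an asymptotic equality, attained by a standard nested design.

The results are asymptotic. In Theorem 2 the threshold becomes sharp only as $\log n$ grows, so we make no claim about the accuracy of $C_*$ at small sample sizes. The kernel parameters are also treated as known. Second-order terms and the effect of a misspecified $\nu$ are natural next questions.

---

# Supplementary Materials

Below, $C$ and $c$ are positive constants that depend only on $K$, $\Phi$ and $\Omega$. Their values may differ between occurrences.

## S1. Proof of Proposition 1

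The function $u(\theta)=\theta\tanh(\theta/2)$ is an increasing bijection of $(0,\infty)$, and $u(\theta)\le\theta$. Since $\sum_j\lambda_j<\infty$, the solutions of (3.2) satisfy $\theta_j\ge\beta/\lambda_j\ge c\beta j$. Hence $\sum_jh(\theta_j)$ and $\sum_j\theta_j/\sinh\theta_j$ converge uniformly for $\beta$ bounded away from zero.

The identity $u(\theta)v(\theta)=\theta/(2\sinh\theta)$ gives
$$
\sum_j\frac{v(\theta_j)}{\lambda_j}=\frac1\beta\sum_j\frac{\theta_j}{2\sinh\theta_j}.
$$
Each term of the last sum decreases in $\beta$ and tends to $1/2$ as $\beta\to0$. So the left side decreases continuously and strictly from $\infty$ to $0$. This proves that $\beta(t)$ exists, is unique and is continuous. It also proves that $t\beta(t)=\sum_j\theta_j/(2\sinh\theta_j)$ increases to infinity.

Next, $h'=-\theta v$ and $v'=-v\coth(\theta/2)$. For $x>0$ it follows that
$$
(h-xv)'=v\coth(\theta/2)\,\{x-u(\theta)\},
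$$
so $h-xv$ is maximal where $u(\theta)=x$. Take $x=\beta/\lambda_j$ and sum over $j$. Every sequence $(\theta_j')$ that is feasible for $t'$ then satisfies
$$
\sum_jh(\theta_j')-\beta t'\le\sum_jh(\theta_j)-\beta t .
$$
With $t'=t$, this shows that $(\theta_j)$ attains the supremum. For general $t'$, it gives
$$
H(t')\le H(t)+\beta(t)(t'-t). \tag{S1.1}
$$
Thus $H$ is concave, and $H'=\beta$ because $\beta$ is continuous. Finally, $\sum_jh(\theta_j)$ tends to $0$ as $\beta\to\infty$ and to $\infty$ as $\beta\to0$. ∎

## S2. Proof of Theorem 1

### S2.1 Preliminary lemmas

Since $m(t)=tH'(t)$ increases to infinity,
$$
H(xt)-H(t)\ge m(t)\log x\quad(x\ge1),\qquad\text{and}\qquad \lim_{t\to\infty}\frac{H(t)}{\log t}=\infty. \tag{S2.1}
$$
Fix $t_*$ such that $\beta(t_*)\le\lambda_1$ and $m(t_*)\ge1$.

**Lemma 1.** *For $t\ge t_*$ and the corresponding $\theta_j$,*
$$
\sum_j(1+\theta_j)^{-\kappa-1}\le Cm(t),\qquad M(t)\le Cm(t)^{\kappa+1}.
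$$

*Proof.* If $\lambda_j\ge\beta$, then $\theta_j\le2$, because $u(2)>1$. For such $j$ we have $\theta_j/(2\sinh\theta_j)\ge1/\sinh2>1/4$. Hence $M(1/\beta)\le4m(t)$. By $\theta_j\ge\beta/\lambda_j$ and (A2),
$$
\sum_j(1+\theta_j)^{-\kappa-1}\le M(1/\beta)+\sum_{i\ge0}2^{-i(\kappa+1)}M(2^{i+1}/\beta)\le(1+2^{\kappa+1})M(1/\beta).
$$
This proves the first bound. Assumption (A2) also gives
$$
M(yx)\le(2y)^\kappa M(x)\qquad(y\ge1,\ x\ge1/\lambda_1). \tag{S2.2}
$$
Taking $x=1/\beta$ and $y=m(t)$ proves the second bound. ∎

A *feature map* of a positive semidefinite kernel $L$ on a set $A$ is a map $F$ from $A$ into a Hilbert space with $\langle F(g),F(g')\rangle=L(g,g')$. The squared Kolmogorov width is
$$
D_n(L,A)=\inf_{\dim S\le n}\ \sup_{g\in A}\ \mathrm{dist}^2(F(g),S),
$$
where $S$ ranges over linear subspaces. It does not depend on $F$: one may project $S$ onto the closed span of $F(A)$, and $L$ determines this span up to isometry.

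The process $f$ is itself a feature map of $K$. For a fixed design, $\mathbb V[f(g)\mid\mathbf y_n]$ is the squared distance from $f(g)$ to the span of the observations.

**Lemma 2.** *(1) $D_{n+n'}(L+L',A)\le D_n(L,A)+D_{n'}(L',A)$.*

*(2) If $x\ge0$ and $xL'-L$ is positive semidefinite, then $D_n(L,A)\le xD_n(L',A)$.*

*(3) Let $L$ be bounded and continuous on $A\subset L_2(\Omega)$, and let $P$ be a finite measure on $A$. Let $\Lambda_1(L,P)\ge\Lambda_2(L,P)\ge\cdots$ be the eigenvalues of the integral operator of $L$ on $L_2(P)$. If $\dim S\le n$, then*
$$
\int\mathrm{dist}^2(F(g),S)\,P(dg)\ge\sum_{i>n}\Lambda_i(L,P).
$$

*Proof.* For (1), take direct sums of feature maps and of subspaces. For (2), use a feature map of $xL'$ that is the direct sum of feature maps of $L$ and $xL'-L$, and project onto the first summand.

For (3), the operator $\Sigma=\int F\otimes F\,dP$ has the same nonzero eigenvalues as the integral operator. The left side equals $\mathrm{tr}\,\Sigma-\mathrm{tr}(\Pi_S\Sigma)$, where $\Pi_S$ is the projection onto $S$. By Ky Fan's maximum principle, $\mathrm{tr}(\Pi_S\Sigma)$ is at most the sum of the $n$ largest eigenvalues. ∎

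Let $\mathrm{he}_k$ be the Hermite polynomials that are orthonormal for $\mathcal N(0,1)$. For $w>0$ and $\rho=e^{-w}$, define
$$
\chi_k^w(z)=(1-\rho^2)^{1/4}\rho^{k/2}e^{-(1-\rho)z^2/2}\,\mathrm{he}_k\Big(z\sqrt{(1-\rho^2)/\rho}\Big).
$$

**Lemma 3.** *For $z,z'\in\mathbb R$, $0<y<1/\rho$ and $Z\sim\mathcal N(0,v(w))$,*
$$
\sum_{k\ge0}\chi_k^w(z)\chi_k^w(z')=e^{-(z-z')^2/2}, \tag{S2.3}
$$
$$
\sum_{k\ge0}y^k\chi_k^w(z)^2=\Big(\frac{1-\rho^2}{1-\rho^2y^2}\Big)^{1/2}\exp\Big\{\frac{(1-\rho)(y-1)}{1+\rho y}z^2\Big\}, \tag{S2.4}
$$
$$
\mathbb E\,\chi_k^w(Z)\chi_l^w(Z)=(1-\rho)\rho^k\,\mathbf 1\{k=l\}. \tag{S2.5}
$$

*Proof.* Mehler's formula states that, for $|r|<1$,
$$
\sum_kr^k\,\mathrm{he}_k(x)\mathrm{he}_k(x')=(1-r^2)^{-1/2}\exp\Big\{\frac{2rxx'-r^2(x^2+x'^2)}{2(1-r^2)}\Big\}.
$$
Substitute $x=z\sqrt{(1-\rho^2)/\rho}$, and likewise for $x'$. The choice $r=\rho$ gives (S2.3). The choice $r=\rho y$ with $z'=z$ gives (S2.4).

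Since $v(w)=\rho/(1-\rho)^2$, we have $(1-\rho)z^2+z^2/(2v(w))=x^2/2$. Changing variables from $z$ to $x$ and using orthonormality gives (S2.5). ∎

### S2.2 Proof of part (1)

Fix $\epsilon\in(0,1)$. Put $t=(1+\epsilon)T_n$ and $t'=(1+\epsilon)t$, and let $\beta$, $\theta_j$ and $m$ correspond to $t$. Then $m\to\infty$ as $n\to\infty$. Choose $J$ with $\sum_{j\le J}h(\theta_j)\ge H(t)-1$. Let $P$ be the law of
$$
g=(t')^{-1/2}\sum_{j\le J}Z_j\phi_j,\qquad Z_j\sim\mathcal N(0,v(\theta_j))\ \text{independent}.
$$

*Step 1: $P$ concentrates on $V$.* We have $g\in V$ exactly when $Q=\sum_{j\le J}(\beta/\lambda_j)Z_j^2$ is at most $(1+\epsilon)m$. The $j$th term of $Q$ has mean $\theta_j/(2\sinh\theta_j)\le1/2$, and its variance is twice its squared mean. So $\mathbb EQ\le m$ and $\mathrm{Var}\,Q\le m$. By Chebyshev's inequality, $P(V)\ge1-1/(\epsilon^2m)$.

*Step 2: the $n$ largest eigenvalues of $G_{t'}$ have a small sum.* By (S2.3) and (S2.5), the nonzero eigenvalues of $G_{t'}$ on $L_2(P)$ are
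$$
q_{\mathbf k}=\prod_{j\le J}(1-e^{-\theta_j})e^{-k_j\theta_j},\qquad\mathbf k\in\mathbb N_0^J .
$$
Draw $\mathbf k$ from this probability distribution and put $X=-\log q_{\mathbf k}$. Then $\mathbb EX\ge H(t)-1$. By Lemma 1, $\mathrm{Var}\,X=\sum_{j\le J}\theta_j^2v(\theta_j)\le Cm$.

From (S1.1) we get $\log n=H(T_n)\le H(t)-\epsilon m/2$. Split the eigenvalues according to whether they exceed $n^{-1}e^{-\epsilon m/4}$. For large $n$, Chebyshev's inequality gives
$$
\delta_n:=\sum_{i\le n}\Lambda_i(G_{t'},P)\le e^{-\epsilon m/4}+\Pr(X\le\log n+\epsilon m/4)\le e^{-\epsilon m/4}+\frac{Cm}{(\epsilon m/4-1)^2}.
$$
Hence $\delta_n\to0$.

*Step 3: passing to the mixture.* Let $K^+=\int_{(t',\infty)}G_r\,\mu(dr)$. On $\mathrm{span}(\phi_1,\dots,\phi_J)\cong\mathbb R^J$,
$$
K^+(g,g')=G_{t'}(g,g')\int e^{\mathrm i\langle\omega,g-g'\rangle}\zeta(d\omega),
$$
where $\zeta=\int_{(t',\infty)}\mathcal N(0,(r-t')\mathbf I_J)\,\mu(dr)$ has mass $\bar\mu(t')$.

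Multiplication by $e^{-\mathrm i\langle\omega,\cdot\rangle}$ preserves orthonormality in complex $L_2(P)$. Apply Ky Fan's principle to $G_{t'}$ for each $\omega$ and integrate. For any orthonormal $\varphi_1,\dots,\varphi_n$, the integral operator of $K^+$ then satisfies
$$
\sum_{i\le n}\langle K^+\varphi_i,\varphi_i\rangle_{L_2(P)}\le\bar\mu(t')\delta_n .
$$
This applies in particular to functions that vanish outside $V$. For the restriction $P_V$ of $P$ to $V$, it yields $\sum_{i\le n}\Lambda_i(K^+,P_V)\le\bar\mu(t')\delta_n$.

The trace of $K^+$ on $L_2(P_V)$ is $\bar\mu(t')P(V)$. Also $\Lambda_i(K,P_V)\ge\Lambda_i(K^+,P_V)$, because $K-K^+$ is positive semidefinite. By Lemma 2(3), every subspace $S$ of dimension at most $n$ satisfies
$$
\int_V\mathrm{dist}^2(f(g),S)\,P(dg)\ge\bar\mu(t')\{P(V)-\delta_n\}=(1+o(1))(1+\epsilon)^{-2\nu}\,bT_n^{-\nu}. \tag{S2.6}
$$

*Step 4: sequential designs.* The MSPE of any predictor at $g$ is at least the expectation of the variance in (2.2) at the realized design. For every realized design, (S2.6) bounds the $P_V$-integral of that variance from below. By Fubini's theorem and $P(V)\le1$, the supremum of the MSPE over $V$ is at least the right side of (S2.6). Since $\epsilon$ is arbitrary, part (1) follows. ∎

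### S2.3 Upper bounds for the widths

The next lemma is the key estimate. Recall that $V_J=V\cap\mathrm{span}(\phi_1,\dots,\phi_J)$, and put $s_0=1/(2\kappa+4)$.

**Lemma 4.** *There is $C_0>0$ such that, for all $t\ge t_*$, all integers $J,N\ge1$ and all $0<s\le s_0$,*
$$
D_N(G_t,V_J)\le\Big(\frac{\exp\{H(t)+C_0s\,m(t)\}}{N}\Big)^{s}.
$$

*Proof.* Let $\beta$, $\theta_j$ and $m$ correspond to $t$, and define
$$
w_j=s^{-1}\log(1+s\theta_j).
$$
The inequalities $x/(1+x)\le\log(1+x)\le x$ give
$$
0\le\theta_j-w_j\le s\theta_jw_j. \tag{S2.7}
$$

For $g\in V_J$ put $z_j=\sqrt t\,\langle g,\phi_j\rangle$, so that $\sum_jz_j^2/\lambda_j\le t$. By (S2.3), the coordinates $F_{\mathbf k}(g)=\prod_{j\le J}\chi_{k_j}^{w_j}(z_j)$ define a feature map of $G_t$ into $\ell_2(\mathbb N_0^J)$.

The numbers $q_{\mathbf k}=\prod_{j\le J}(1-e^{-w_j})e^{-k_jw_j}$ sum to one, so at most $N$ of them are at least $1/N$. Let $S$ be the span of the corresponding coordinate vectors. Then
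$$
\mathrm{dist}^2(F(g),S)=\sum_{q_{\mathbf k}<1/N}F_{\mathbf k}(g)^2\le N^{-s}\sum_{\mathbf k}q_{\mathbf k}^{-s}F_{\mathbf k}(g)^2 .
$$

The last sum is a product over $j$. We evaluate each factor by (S2.4), with $\rho=e^{-w_j}$ and $y=e^{sw_j}=1+s\theta_j$. The coefficient of $z_j^2$ in the exponent is
$$
\frac{(1-\rho)(y-1)}{1+\rho y}\le s\theta_j\tanh(w_j/2)\le s\theta_j\tanh(\theta_j/2)=\frac{s\beta}{\lambda_j}.
$$
So the exponential factors have product at most $e^{s\beta t}=e^{sm}$, uniformly on $V_J$. For the remaining factors, note that
$$
\frac12\log\frac{1-\rho^2}{1-\rho^2y^2}=\frac12\int_{2(1-s)w_j}^{2w_j}\frac{dx}{e^x-1}\le\frac{sw_j}{e^{2(1-s)w_j}-1}.
$$
It follows that
$$
D_N(G_t,V_J)\le N^{-s}\exp\Big\{s\Big(m+\sum_{j=1}^\infty A_j\Big)\Big\},\qquad A_j=-\log(1-e^{-w_j})+\frac{w_j}{e^{2(1-s)w_j}-1}>0. \tag{S2.8}
$$

On the other hand, Proposition 1 gives $H(t)=m+\sum_jA_j^0$, where
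$$
A_j^0=h(\theta_j)-\frac{\theta_j}{2\sinh\theta_j}=-\log(1-e^{-\theta_j})+\frac{\theta_j}{e^{2\theta_j}-1}.
$$
It remains to compare $A_j$ with $A_j^0$, and we drop the index $j$. The function $v$ is decreasing and equals minus the derivative of $(e^x-1)^{-1}$. Also $(e^w-1)^{-1}=(1-e^{-w})v(w)\le wv(w)$. Using (S2.7) and $2(1-s)w\ge w$, we get
$$
A-A^0\le\frac{\theta-w}{e^w-1}+w\int_{2(1-s)w}^{2\theta}v(x)\,dx\le s\theta w^2v(w)+2s(1+\theta)w^2v(w).
$$
By Bernoulli's inequality, $(1+s\theta)^{s_0/s}\ge1+s_0\theta$. Therefore
$$
w^2v(w)\le Ce^{-w/2}=C(1+s\theta)^{-1/(2s)}\le C(1+s_0\theta)^{-\kappa-2}.
$$
Hence $A_j-A_j^0\le Cs(1+\theta_j)^{-\kappa-1}$. Lemma 1 now gives $m+\sum_jA_j\le H(t)+C_0sm$, and (S2.8) completes the proof. ∎

**Lemma 5.** $\ \limsup_{n\to\infty}T_n^{\nu}D_n(K,V)\le b$.

*Proof.* Fix $\epsilon,\eta\in(0,1)$, and fix $s\in(0,s_0]$ with $2C_0s\le\log(1+\epsilon)$. Put $\alpha=(\nu+1)(\kappa+1/s)$, and choose $t^\dagger\ge t_*$ with $m(t^\dagger)\ge\alpha+1$. Let $T=T_n/(1+\epsilon)$, with $n$ so large that $T>\max(t^\dagger,1)$.

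Put $t_i=2^{-i}T$, and let $i_*$ be the least integer with $2^{i_*}\ge T^{\nu+2}$. Split the mixture in (A1) as
$$
K=K^{>}+K^{<}+\sum_{0\le i<i_*}K_i .
$$
The three kinds of terms integrate over $(T,\infty)$, $[0,t_{i_*}]$ and $(t_{i+1},t_i]$, respectively. If a part of the mixture has mass $\mu'$ and is supported in $[0,r]$, its feature map satisfies
$$
\|F(g)-F(g')\|^2\le\mu'r\|g-g'\|^2, \tag{S2.9}
$$
because $2(1-G_t(g,g'))\le t\|g-g'\|^2$.

*Step 1: the two extreme parts.* Clearly $D_0(K^>,V)=\bar\mu(T)$. Taking $g'=0$ in (S2.9) gives $D_1(K^<,V)\le\sigma^2\lambda_1T^{-\nu-1}$.

*Step 2: one dyadic part.* The mass of $K_i$ is $\mu_i\le\bar\mu(t_{i+1})\le C2^{i\nu}T^{-\nu}$. Define
$$
\eta_i=\eta2^{-i(\nu+1)},\quad J_i=M(T/\eta_i),\quad r_i=\max(t_i,t^\dagger),\quad N_i=\big\lceil\eta_i^{-1/s}e^{H(r_i)+C_0s\,m(T)}\big\rceil .
$$
Here $J_i\ge1$, since $T=m(T)/\beta(T)\ge1/\lambda_1$.

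The width $D_N(G_r,V_J)=D_N(G_1,\sqrt r\,V_J)$ is nondecreasing in $r$, because the sets $\sqrt r\,V_J$ are nested. Since $t_*\le r_i\le T$, Lemma 4 gives
$$
D_{N_i}(G_r,V_{J_i})\le\eta_i\qquad\text{for all }r\le t_i.
$$

Divide $(t_{i+1},t_i]$ into $J_i$ intervals of the form $(2^{-1/J_i}r,\,r]$. For $t$ in such an interval, the density of $\mathcal N(0,t\mathbf I_{J_i})$ is at most $(r/t)^{J_i/2}\le\sqrt2$ times that of $\mathcal N(0,r\mathbf I_{J_i})$. Taking Fourier transforms shows that $\sqrt2\,G_r-G_t$ is positive semidefinite on $V_{J_i}$. Apply Lemma 2(2) on each interval, and then Lemma 2(1), to obtain
$$
D_{J_iN_i}(K_i,V_{J_i})\le\sqrt2\,\mu_i\eta_i .
$$

Every $g\in V$ is within squared distance $\lambda_{J_i+1}<\eta_i/T$ of $V_{J_i}$. By (S2.9) and the triangle inequality,
$$
D_{J_iN_i}(K_i,V)\le(1+2^{1/4})^2\mu_i\eta_i\le C\eta2^{-i}T^{-\nu}.
$$

*Step 3: the total dimension.* Let $N=1+\sum_{i<i_*}J_iN_i$. Steps 1 and 2 and Lemma 2(1) give
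$$
D_N(K,V)\le\bar\mu(T)+\sigma^2\lambda_1T^{-\nu-1}+C\eta T^{-\nu}. \tag{S2.10}
$$
We claim that $N\le n$ for large $n$. Write $C'$ for constants that may also depend on $\epsilon$, $\eta$, $s$ and $t^\dagger$, but not on $n$. By (S2.2) and Lemma 1, $J_i\le C(2/\eta_i)^\kappa m(T)^{\kappa+1}$. Hence
$$
N\le C'm(T)^{\kappa+1}e^{C_0s\,m(T)}\sum_{i<i_*}2^{i\alpha}e^{H(r_i)} .
$$

If $t_i\ge t^\dagger$, then (S2.1) gives $e^{H(r_i)}\le2^{-i(\alpha+1)}e^{H(T)}$. These terms contribute at most $2e^{H(T)}$ to the sum. The other terms contribute at most $2^{i_*\alpha}e^{H(t^\dagger)}\le C'T^{(\nu+2)\alpha}$, which is eventually less than $e^{H(T)}$ by (S2.1).

Since $m(T)\to\infty$, we conclude from (S2.1) that, for large $n$,
$$
\log N\le H(T)+2C_0s\,m(T)\le H(T)+m(T)\log(1+\epsilon)\le H(T_n)=\log n .
$$
So (S2.10) also bounds $D_n(K,V)$, and $\limsup T_n^\nu D_n(K,V)\le(1+\epsilon)^\nu(b+C\eta)$. Letting $\epsilon,\eta\to0$ proves the lemma. ∎

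### S2.4 Proof of part (2)

For a maximum-variance design, put $E_n=\max_{g\in V}\mathbb V[f(g)\mid\mathbf y_n]$. This sequence is nonincreasing, and it is positive by part (1). Write $D_l=D_l(K,V)$ and $b_n=bT_n^{-\nu}$. By (S2.1), $m(T_n)\log(T_{2n}/T_n)\le\log2$, so $b_{2n}\sim b_n$.

We first reproduce the determinant argument of DeVore et al. (2013). Let $\mathbf R$ be the conditional covariance matrix of $f(g_{n+1}),\dots,f(g_{2n})$ given $\mathbf y_n$. By (2.3),
$$
\det\mathbf R=\prod_{i=n}^{2n-1}E_i\ge E_{2n}^{\,n},\qquad\mathrm{tr}\,\mathbf R\le nE_n .
$$
The difference between $K$ and the conditional covariance kernel is positive semidefinite. Apply Lemma 2(2), and then Lemma 2(3) with the counting measure on $g_{n+1},\dots,g_{2n}$. This shows that the eigenvalues of $\mathbf R$ beyond the $l$ largest have sum at most $nD_l$.

Now apply the arithmetic–geometric mean inequality separately to the $l$ largest eigenvalues and to the rest. For $l=\delta n$ with $0<\delta<1$, we obtain
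$$
E_{2n}\le c_\delta\,E_n^{\delta}\,D_{\delta n}^{1-\delta},\qquad c_\delta=\delta^{-\delta}(1-\delta)^{-(1-\delta)} .
$$

Fix $\delta$ to be a negative integer power of two, and put $x_k=\log(E_{2^k}/b_{2^k})$. Along $n=2^k$ we have $b_{\delta n}\sim b_n\sim b_{2n}$. Lemma 5 therefore gives
$$
x_{k+1}\le\delta x_k+\log c_\delta+o(1).
$$
Hence $\limsup_kx_k\le(1-\delta)^{-1}\log c_\delta$, and the right side tends to zero as $\delta\to0$.

Finally, for $2^k\le n<2^{k+1}$ we have $E_n/b_n\le E_{2^k}/b_{2^{k+1}}$. Thus $\limsup_nE_n/b_n\le1$. ∎

## S3. Proof of Theorem 2

We use the following special case of the main theorem of Widom (1963).

**Lemma 6.** *Let $\Phi(\mathbf x,\mathbf x')=k(\mathbf x-\mathbf x')$ be a Matérn kernel, and put $\hat k(\omega)=\int k(\mathbf x)e^{-\mathrm i\omega^T\mathbf x}d\mathbf x$. Its eigenvalues on $L_2(\Omega)$ satisfy*
$$
M(x)\sim(2\pi)^{-d}\,|\Omega|\,\big|\{\omega\in\mathbb R^d:\hat k(\omega)\ge1/x\}\big|\qquad(x\to\infty).
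$$

In the present case,
$$
\hat k(\omega)=(4\pi)^{d/2}\frac{\Gamma(\nu_1+d/2)}{\Gamma(\nu_1)}(4\nu_1)^{\nu_1}\big(4\nu_1+\|\omega\|_2^2\big)^{-\nu_1-d/2}.
$$
The unit ball of $\mathbb R^d$ has volume $\pi^{d/2}/\Gamma(1+d/2)$. So Lemma 6 gives $M(x)\sim(ax)^{1/p}$, or equivalently $\lambda_j\sim aj^{-p}$. In particular, (A2) holds. (The supplement of Sung et al. (2022) works with the exponent $2\nu_1/d$; in the parametrization (2.1) the exponent is $p=1+2\nu_1/d$.)

We have $h(\theta_j)=\int_{\theta_j}^\infty\theta v(\theta)\,d\theta$ and $\#\{j:\theta_j\le\theta\}=M(u(\theta)/\beta)$. Therefore
$$
H(t)=\int_0^\infty M\big(u(\theta)/\beta\big)\,\theta v(\theta)\,d\theta .
$$
Moreover, $M(x)\le Cx^{1/p}$ for all $x>0$. The function $u(\theta)^{1/p}\theta v(\theta)$ is of order $\theta^{2/p-1}$ at zero and decays exponentially at infinity, so its integral $I_p$ is finite. By dominated convergence, $H(t)\sim(a/\beta)^{1/p}I_p$ as $t\to\infty$.

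Since $\beta=H'$, this says that $H^pH'\to aI_p^{\,p}$. Integration gives $H(t)^{p+1}\sim(p+1)aI_p^{\,p}\,t$, and so
$$
T_n\sim\frac{(\log n)^{p+1}}{(p+1)\,a\,I_p^{\,p}} .
$$
The result follows from Theorem 1, (2.4) and the identity $(p+1)\nu=2\nu(\nu_1+d)/d$. ∎

## S4. Proof of Corollary 1

In this section $c$ is the parameter of $\Phi$. We first derive the classical eigenvalue asymptotics. In multi-index notation,
$$
\Phi(\mathbf x,\mathbf x')=\sum_{\mathbf k\in\mathbb N_0^d}\varphi_{\mathbf k}(\mathbf x)\varphi_{\mathbf k}(\mathbf x'),\qquad\varphi_{\mathbf k}(\mathbf x)=\big\{(2c)^{|\mathbf k|}/\mathbf k!\big\}^{1/2}e^{-c\|\mathbf x\|_2^2}\mathbf x^{\mathbf k}.
$$
The terms with $|\mathbf k|\le l$ form a kernel of rank $n_l=\binom{l+d}{d}$. On the diagonal, the remaining terms sum to at most $(2c\|\mathbf x\|_2^2)^{l+1}/(l+1)!$. Taking the trace gives $\lambda_{n_l+1}\le C^{l+1}/(l+1)!$.

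Conversely, $\lambda_{n_l}$ is at least the smallest eigenvalue of the $L_2(\Omega)$ Gram matrix of $\{\varphi_{\mathbf k}:|\mathbf k|\le l\}$. Fix a cube in $\Omega$. Its orthonormal tensor Legendre polynomials of total degree at most $l$ have monomial coefficients bounded by $C^{l+1}$. So the coefficient vector of any polynomial of degree at most $l$ has Euclidean norm at most $C^{l+1}$ times the $L_2(\Omega)$ norm of the polynomial. Since $\mathbf k!\le l!$, it follows that $\lambda_{n_l}\ge C^{-l-1}/l!$.

Thus $\log(1/\lambda_j)\sim l\log l$ uniformly for $n_{l-1}<j\le n_l$, and
$$
M(x)\sim\frac1{d!}\Big(\frac{\log x}{\log\log x}\Big)^d .
$$
In particular, (A2) holds and Theorem 1 applies.

Put $\ell(\theta)=\theta/(2\sinh\theta)$, which decreases from $1/2$ to $0$. As in Section S3,
$$
m(t)=\int_0^\infty M\big(u(\theta)/\beta\big)\,\{-\ell'(\theta)\}\,d\theta .
$$
For fixed $\theta$, the ratio $M(u(\theta)/\beta)/M(1/\beta)$ tends to one as $\beta\to0$. By (S2.2), it is at most $2^\kappa(1+\theta)^\kappa$. Dominated convergence gives $m(t)\sim M(1/\beta)/2$.

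Since $t=m(t)/\beta$, it follows that $\log t\sim\log(1/\beta)$. Integrating $dH=m\,d\log t$ then yields
$$
H(t)\sim\frac{(\log t)^{d+1}}{2\,(d+1)!\,(\log\log t)^d}.
$$
At $t=T_n$, this implies $\log\log n\sim(d+1)\log\log T_n$, and hence
$$
(\log T_n)^{d+1}\sim\frac{2\,(d+1)!}{(d+1)^d}(\log n)(\log\log n)^d .
$$
The result follows because $\log e_n\sim-\nu\log T_n$. ∎

## S5. Proof of Proposition 2

(1) Let $g=\sqrt{\lambda_{J+1}}\,\phi_{J+1}\in V$ and $W=f(g)-f(-g)$. Every point of $V_J$ is equally far from $g$ and $-g$. So $W$ is uncorrelated with all outputs, and hence with $\hat f(g)$. Also $\mathrm{Cov}(f(g),W)=\mathrm{Var}(W)/2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\big(f(g)-\hat f(g)\big)^2\ge\frac{\mathrm{Var}(W)}4=\frac12\int\big(1-e^{-2t\lambda_{J+1}}\big)\mu(dt).
$$
Restricting the integral to $t>1/\lambda_{J+1}$ gives the lower bound $c\lambda_{J+1}^\nu$. Restricting it to $t>1$ gives the lower bound $c\lambda_{J+1}$. The MSPE is therefore at least $c\lambda_{J+1}^\tau\ge cJ^{-p\tau}$.

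(2) Let $l=\lceil\log n\rceil$. The set $V$ contains an $l$-dimensional ball of radius $\sqrt{\lambda_l}$. Comparing $l$-dimensional volumes gives
$$
\Delta_n\ge n^{-1/l}\sqrt{\lambda_l}\ge\sqrt{\lambda_l}/e .
$$
Since $\lambda_j\sim aj^{-p}$, there is an integer $R$, independent of $n$, such that $J=Rl$ satisfies $\sqrt{\lambda_{J+1}}\le\epsilon\Delta_n$.

By compactness, some design $g_1,\dots,g_n$ has fill distance $\Delta_n$. Let $\Pi_J$ be the projection onto $\mathrm{span}(\phi_1,\dots,\phi_J)$. For every $g\in V$,
$$
\min_i\|g-\Pi_Jg_i\|\le\|g-\Pi_Jg\|+\min_i\|g-g_i\|\le(1+\epsilon)\Delta_n .
$$
The points $\Pi_Jg_i$ lie in $V_J$, and any repeated ones may be replaced by other points of $V_J$. Part (1) applies to this design. ∎

## S6. Proof of Corollary 2

The lower bound is unchanged, because (S2.6) also holds when $S$ is the span of the noisy outputs.

For the upper bound we use the information-gain identity, as in Srinivas et al. (2010). Let $E_i$ be the maximal conditional variance after $i$ noisy runs of (2.3). Factoring the determinant of $\mathbf K_n+\varsigma^2\mathbf I$ into successive conditional variances gives
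$$
\det(\mathbf I+\varsigma^{-2}\mathbf K_n)=\prod_{i=0}^{n-1}(1+\varsigma^{-2}E_i)\ge(1+\varsigma^{-2}E_n)^n .
$$
Every eigenvalue of $\mathbf K_n$ is at most $n\sigma^2$. By Lemma 2(3), those beyond the $l$ largest have sum at most $nD_l(K,V)$. Hence
$$
\log(1+\varsigma^{-2}E_n)\le\frac ln\log(1+\varsigma^{-2}n\sigma^2)+\varsigma^{-2}D_l(K,V).
$$

Take $l=\lceil n(\log n)^{-(p+1)\nu-2}\rceil$. The first term on the right is then $o\big((\log n)^{-(p+1)\nu}\big)$. Since $\log l\sim\log n$, Lemma 5 and Section S3 give
$$
D_l(K,V)\le(C_*+o(1))(\log n)^{-(p+1)\nu}.
$$
It follows that $E_n\to0$, so the left side is asymptotic to $\varsigma^{-2}E_n$. Therefore $E_n\le(C_*+o(1))(\log n)^{-(p+1)\nu}$. ∎
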